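# Doubly Exponential Sequential Convergence for Federated Minimax Problems with Any KL Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training, fair learning and AUC maximization lead to minimax problems whose data are often spread over many clients. Convergence of the model parameters in such problems is usually proved through the Kurdyka-Łojasiewicz (KL) property. The resulting rate is finite, linear or sublinear, according to an exponent that is hard to compute for max functions. We show that this exponent is no obstacle to fast convergence on subanalytic problems, the standard class in which it is known to exist. We give one deterministic method that uses only function values and converges to a *global* minimax point of every continuous subanalytic function on a box. Its error after $t$ evaluations is at most $\exp(-e^{ct})$ for all large $t$, where $c>0$ depends on the problem. Smoothness, concavity, growth conditions and isolated solutions are not required. For federated nonconvex-strongly-concave problems, the same rate holds in communication rounds, under partial attendance and arbitrary heterogeneity. A second method reaches a stationary point at this rate with a number of gradient evaluations per cycle equal to the dimension plus a problem-dependent constant. Finally, we prove that the rate is optimal: no deterministic method attains it with a constant $c$ common to all problems.

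## 1 Introduction

In federated learning, a server trains a model by exchanging messages with clients that keep their own data. When the model must withstand an adversary or optimize a ranking criterion, the training problem takes the form

$$\min_{x\in\mathbb R^l}\max_{y\in\mathbb R^d}\ f(x,y)+g(x),\qquad f:=\frac1n\sum_{i=1}^n f_i . \tag{1}$$

Here $f_i$ belongs to client $i$, and $g$ is a regularizer whose values and proximal operator are available to the server.

Most analyses of (1) bound a stationarity measure. Anonymous (n.d.) asked for *sequential convergence*, that is, convergence of the parameters themselves. Their method FFMDR has a finite, linear or sublinear guarantee when a potential function has KL exponent $\alpha=0$, $\alpha\in(0,\frac12]$ or $\alpha\in(\frac12,1)$, respectively. They also point out that maximization can worsen the exponent, and they give a rule for verifying it.

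The sublinear regime occurs in simple examples. For $f(x,y)=2yx^k-y^2$, the max function is $x^{2k}$. Its exponent is $1-\frac1{2k}$, and for $k\ge2$ gradient descent with a small constant stepsize approaches the solution like $t^{-1/(2k-2)}$. A better calculus of exponents cannot change this. We therefore ask whether a large exponent makes a problem slow for every method, and what the best possible rate of sequential convergence is.

**Table 1:** Sequential convergence on subanalytic problems. NC-SC = smooth, nonconvex in $x$ and strongly concave in $y$. All rates are asymptotic, with problem-dependent constants.

| Method | Problem | Attendance | Limit | Rate of $\Vert z^t-z^*\Vert$ |
|---|---|---|---|---|
| Chen et al. (2021) | NC-SC | centralized | stationary | sublinear if $\alpha>\frac12$ |
| FFMDR | NC-SC | full | stationary | sublinear if $\alpha>\frac12$ |
| Theorem 1 | continuous, on a box | partial | global | $\exp(-e^{ct})$ |
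| Corollary 1 | NC-SC, closed $g$ | partial | global | $\exp(-e^{ct})$ for all $\alpha$ |
| Corollary 2 | NC-SC, convex $g$ | partial | stationary | $\exp(-e^{ct})$ for all $\alpha$ |

### 1.1 Contributions

Our main result is Theorem 1. A single algorithm finds a point within distance $\epsilon$ of a global minimax point of any continuous subanalytic function on a box in $O(\log\log(1/\epsilon))$ evaluations. The algorithm knows only the dimensions. To our knowledge, this is new even for minimization, and even with $\log(1/\epsilon)$ in place of $\log\log(1/\epsilon)$.

The key step is Proposition 3. From finitely many values of the objective we build a square system of equations. We prove that some global minimax point is the endpoint of an analytic curve of *smooth and nondegenerate* solutions of perturbations of this system. This holds however nonsmooth or degenerate the objective is at that point. Extrapolation along the curve then squares the error bound at a fixed cost.

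Theorem 2 uses the same extrapolation to accelerate an ordinary first-order solver, without global search. Theorem 3 shows that the form of our rate cannot be improved, already for well-conditioned problems with exponent $\frac12$.

Like the KL rates, these results describe the asymptotic behavior on each fixed problem. They do not give a polynomial-time algorithm for global optimization; see Remark 1.

### 1.2 Related work

**Rates under the KL property** The three regimes go back to Attouch & Bolte (2009), and Chen et al. (2021) brought KL analysis to minimax problems. Rules for computing exponents appear in Li & Pong (2018) and Yu et al. (2022). Cubic regularization moves the sublinear regime to $\alpha>\frac23$ (Zhou et al., 2018). Yue et al. (2023) and Masiha et al. (2026) prove first-order lower bounds under Łojasiewicz-type inequalities. Those bounds concern the worst case over a class, so they are compatible with our results.

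**Fast methods for degenerate or nonsmooth problems** Superlinear convergence is known for tame equations under nonsingularity (Bolte et al., 2009) and for sharp semismooth objectives (Charisopoulos & Davis, 2024). Davis et al. (2024) obtain nearly linear convergence under fourth-order growth. Deflation restores quadratic convergence for singular polynomial systems by differentiating the equations (Leykin et al., 2006; Hauenstein & Wampler, 2013). For black-box global optimization, the guarantees of optimistic tree search are polynomial in general and exponential when the near-optimality dimension is zero (Munos, 2011; Bartlett et al., 2019).

**Ideas that we use** The closest technique is the power series endgame of Morgan et al. (1992), which extrapolates a Puiseux expansion along a homotopy path of an analytic system. Our Algorithm 1 is a variant of it. Stoer et al. (1998) use a related reparametrization for degenerate complementarity problems. Regularity through generic or successive infinitesimal perturbations is classical (Chow et al., 1978; Basu et al., 2006). Lewis & Wylie (2019) treat kinks by keeping points on several smooth pieces. Enumerating candidates and testing them is in the spirit of Levin (1973). Our lower bound extends the interpolation adversary of Brent et al. (1973). Our contribution is the reduction of nonsmooth global minimax problems to regular paths, and the resulting matching upper and lower rates.

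## 2 Preliminaries

Norms are Euclidean, $\mathbb N=\{1,2,\dots\}$, and a box is a product of bounded intervals. We write $z=(x,y)$, $m=l+d$, $\Phi(x)=\max_y f(x,y)$ and $\Psi=\Phi+g$.

**Assumption 1.** *In (1):*

*(i) $f$ is strongly concave in $y$ with modulus $\mu>0$.*

*(ii) Each $f_i$ is $C^1$, and $\nabla f$ is Lipschitz with modulus $L_f$.*

*(iii) $g$ is proper, closed and bounded below.*

Nothing here limits the differences between clients. The splitting behind FFMDR gives each client a private maximizer. That problem is the special case $y=(y_1,\dots,y_n)$ of (1). The next fact is standard; see Lin et al. (2020) and Chen et al. (2021).

**Proposition 1.** *Under Assumption 1, let $\kappa=L_f/\mu$ and $L=L_f(1+\kappa)$. The maximizer $y(x)$ is unique and $\kappa$-Lipschitz, and $\nabla\Phi(x)=\nabla_xf(x,y(x))$ is $L$-Lipschitz.*

A pair $(x,y(x))$ is a *global solution* of (1) if $x$ minimizes $\Psi$. It is *stationary* if $0\in\nabla\Phi(x)+\partial g(x)$. The function $\Psi$ has KL exponent $\alpha$ at $\bar x$ if $\operatorname{dist}(0,\partial\Psi(x))$ is at least a positive multiple of $(\Psi(x)-\Psi(\bar x))^\alpha$ whenever $x$ is near $\bar x$ and this difference is positive and small.

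**Definition 1 (Subanalytic functions).** *A set is* tame *if it is globally subanalytic. That is, it can be defined by a first-order formula over the reals from polynomial inequalities and restrictions of analytic functions to closed boxes. A function is* subanalytic *if its graph meets every box in a tame set.*

Semi-algebraic functions and analytic functions are subanalytic. So are sums, products, compositions and finite maxima of continuous subanalytic functions. A subanalytic function that is continuous on a closed domain has a KL exponent at each point (Bolte et al., 2007).

**Assumption 2.** *The functions $f_1,\dots,f_n$ and $g$ are subanalytic.*

We use the following results from van den Dries (1986) and van den Dries & Miller (1996).

**Fact 1.**

*(i) A set defined by a first-order formula from tame sets is tame. Tame sets are Borel.*

*(ii) For tame $A\subset\mathbb R^k\times\mathbb R$, there is $B\in\mathbb N$ such that every fiber $\{v:(p,v)\in A\}$ is a union of at most $B$ points and intervals.*

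*(iii) A tame family of nonempty sets has a tame selection. A tame family of finite sets indexed by $\tau>0$ is, for small $\tau$, the set of values of finitely many tame maps.*

*(iv) A tame subset of $\mathbb R^M$ is null if and only if it has empty interior. A tame map from an open subset of $\mathbb R^M$ to $\mathbb R^M$ sends tame null sets to null sets, and it is $C^2$ outside a relatively closed tame null set.*

*(v) (Puiseux expansion.) If $\psi:(0,\tau_0)\to\mathbb R$ is tame and bounded, then for some $q\in\mathbb N$ the function $\psi(s^q)$ agrees, for small $s>0$, with a function analytic at $0$.*

Part (v) has two consequences. A positive tame function of $\tau$ exceeds some power $\tau^K$ for small $\tau$. Also, a continuous subanalytic function on a closed box is Hölder continuous, as one sees by applying (v) to its modulus of continuity.

**Definition 2.** *A sequence $z^t$ converges* doubly exponentially *to $z^*$ if there are $c>0$ and $t_0$ such that*

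$$\|z^t-z^*\|\le\exp(-e^{ct})\qquad\text{for all }t\ge t_0. \tag{2}$$

Unless stated otherwise, $z^t$ is the latest output of a method after $t$ evaluations. Thus (2) gives accuracy $\epsilon$ in $O(\log\log(1/\epsilon))$ evaluations.

## 3 Federated extrapolation methods

**Following a branch** Let $G:\mathbb R^M\to\mathbb R^M$ be continuous and subanalytic. We call $u$ *regular* if $G$ is $C^2$ near $u$ and $DG(u)$ is invertible. A *target* is a polynomial curve $\eta:\mathbb R\to\mathbb R^M$ with $\eta(0)=0$. A *branch* over $\eta$ is a map $U$, analytic near $0\in\mathbb R$, such that

$$G(U(s))=\eta(s)\quad\text{and}\quad U(s)\text{ is regular}\qquad\text{for all small }s>0.$$

The endpoint $U(0)$ is a zero of $G$ and need not be regular. Algorithm 1 computes a few points of a branch near $U(s)$ and extrapolates to $U(s^2)$.

---

**Algorithm 1** One cycle for $G$, with target $\eta$ and order $E\in\mathbb N$

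1. Input: $u\in\mathbb R^M$ and $s\in(0,\frac14]$. Put $h=s^E$. Each evaluation of $G$, and each vector computed in Steps 3 and 4, may carry an error of norm at most $h^{2E+3}$.
2. Form the matrix $J$ with columns $(G(u+h\mathbf e_i)-G(u))/h$. Reject if $J$ is singular.
3. For $j=0,\dots,2E$, put $\theta_j=s+jsh$. Start from $v_j=u$ and repeat $4E+3$ times:
$$v_j\leftarrow v_j-J^{-1}\big(G(v_j)-\eta(\theta_j)\big).$$
4. Compute
$$u^+=\sum_{j=0}^{2E}v_j\prod_{i\ne j}\frac{s^2-\theta_i}{\theta_j-\theta_i}.$$
5. If $\|u^+-u\|\le\sqrt s$ and $\|G(u^+)\|\le\sqrt s$, accept and return $(u^+,s^2)$. Otherwise reject.

---

A cycle uses one matrix factorization and at most $M+8E^2+10E+5$ evaluations of $G$. A *run* from $(u_0,s_0)$ repeats cycles until one is rejected, and $(u_k,s_k)$ denotes its state after $k$ cycles. A run with no rejection is *endless*.

**Proposition 2.** *The following hold for all admissible errors.*

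*(i) An endless run converges to a zero $u^*$ of $G$, and $\|u_k-u^*\|\le 2^{1-2^k}$.*

*(ii) Let $U$ be a branch over $\eta$. For every sufficiently large $E$ there is $\bar s>0$ such that any run with $s_0\le\bar s$ and $\|u_0-U(s_0)\|\le s_0^E$ is endless and converges to $U(0)$.*

**The bracket system** Let $\phi:[0,1]^l\times[0,1]^d\to\mathbb R$ be continuous and subanalytic. We allow $d=0$, which is minimization. Define

$$\operatorname{gap}(x,y)=\Big[\max_{y'}\phi(x,y')-\min_{x'}\max_{y'}\phi(x',y')\Big]+\Big[\max_{y'}\phi(x,y')-\phi(x,y)\Big]. \tag{3}$$

Both terms are nonnegative, and the zeros of $\operatorname{gap}$ are the *global minimax points*. Let $\sigma_i=1$ for $i\le l$ and $\sigma_i=-1$ for $i>l$. With $\Pi$ the projection onto the unit cube, extend $\phi$ to $\mathbb R^m$ by

$$V(z)=\phi(\Pi z)+\sum_{i=1}^m\sigma_i\operatorname{dist}(z_i,[0,1]).$$

In one variable, our system is $G(a,b)=(b-a,\,V(b)-V(a))$. For example, let $\phi(x)=|x-r|$ with $r\in(0,1)$. On brackets $a<r<b$ we get $G(a,b)=(b-a,\,a+b-2r)$. This map is smooth and nondegenerate, because the kink lies between the two sample points.

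In several variables, each end of a bracket carries its own bracket for the next coordinate. Put $M_m=0$ and $M_{i-1}=2+2M_i$. For $p\in\mathbb R^i$ and $u\in\mathbb R^{M_i}$ we define a point $Z_i(p,u)\in\mathbb R^m$ and a vector $G_i(p,u)\in\mathbb R^{M_i}$. Let $Z_m(p)=p$, and let $G_m$ be the empty vector. For $p\in\mathbb R^{i-1}$ and $u=(a,b,u^-,u^+)\in\mathbb R^2\times\mathbb R^{M_i}\times\mathbb R^{M_i}$, put

$$z^-=Z_i((p,a),u^-),\qquad z^+=Z_i((p,b),u^+),\qquad Z_{i-1}(p,u)=z^-,$$

$$G_{i-1}(p,u)=\Big(b-a,\ \ \sigma_i\big(V(z^+)-V(z^-)\big),\ \ G_i((p,a),u^-),\ \ G_i((p,b),u^+)\Big). \tag{4}$$

The *bracket system* is $G=G_0$, of size $M=M_0=2^{m+1}-2$. It is continuous and tame, and one evaluation uses $2^m$ values of $\phi$. The map $Z=Z_0$ selects $m$ coordinates of $u$.

Let $\operatorname{gap}_i$ be (3) with $x'$ and $y'$ restricted to the grid of mesh $1/i$, computed from values of $\phi$ with error at most $1/i$.

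---

**Algorithm 2** Global extrapolation method for $\phi$

1. List all tuples $(\nu,E,u_0,s_0)$ with $\nu\in\mathbb N^M$, $E\in\mathbb N$, $u_0$ a dyadic rational vector and $s_0\in\{2^{-2},2^{-3},\dots\}$.
2. Take the next tuple. Start a run for the bracket system from $(u_0,s_0)$, with order $E$ and target $\eta(s)=(s^{\nu_1},\dots,s^{\nu_M})$.
3. After the $k$th accepted cycle, output $z_k=\Pi Z(u_k)$. If $k=2^i$ with $i\in\mathbb N$, test whether $\operatorname{gap}_i(z_k)\le E\,i^{-1/E}$.
4. If a cycle is rejected or a test fails, return to Step 2.

---

**Accelerating a given solver** When a stationary point suffices, we can work with a small system and obtain starting points from an ordinary method. A *base solver* $\mathcal S$ for $G$ has a radius $\varrho>0$. Given $\xi$ with $\|\xi\|\le\varrho$ and $\delta\in(0,1)$, it uses finitely many evaluations and returns a point $u=\mathcal S(\xi,\delta)$ with $\|G(u)-\xi\|\le\delta$. We require all its outputs to lie in one bounded set. It may be arbitrarily slow.

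---

**Algorithm 3** Accelerated base solver

1. Fix a sequence $(a_j,q_j,E_j)$ in which every triple with $a\in\mathbb Q^M$, $\|a\|\le\varrho$ and $q,E\in\mathbb N$ occurs infinitely often. Set $j=1$.
2. Put $s_0=2^{-j-1}$, $\eta(s)=s^{q_j}a_j$ and $u_0=\mathcal S(\eta(s_0),s_0^{\,j})$.
3. Start a run from $(u_0,s_0)$ with target $\eta$ and order $E_j$, and output its iterates. If a cycle is rejected, increase $j$ by one and return to Step 2.

---

**Communication** The server runs these algorithms. To evaluate $f$ or $\nabla f$ at a point, it keeps its request open until each client has replied once, and then averages the replies.

**Assumption 3.** *The sets of attending clients are independent and identically distributed across rounds, and each contains client $i$ with probability $p_i>0$.*

## 4 Convergence analysis

### 4.1 Sequential convergence of Algorithm 2

We first show that a global solution can always be reached along a branch.

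**Proposition 3.** *Let $\phi$ be continuous and subanalytic on $[0,1]^m$. There are $\nu\in\mathbb N^M$ and a branch $U$ of the bracket system over $(s^{\nu_1},\dots,s^{\nu_M})$ such that $Z(U(0))$ is a global minimax point of $\phi$.*

**Theorem 1.** *For every continuous subanalytic $\phi:[0,1]^l\times[0,1]^d\to\mathbb R$, the outputs of Algorithm 2, indexed by the number of evaluations of $\phi$, converge doubly exponentially to a global minimax point.*

*If $\phi$ is an average of client functions and Assumption 3 holds, the same is true almost surely when the outputs are indexed by communication rounds.*

After rescaling, Theorem 1 applies to any closed box. To allow a discontinuous or extended-valued $g$ in (1), we use the potential

$$P(x,y)=f(x,y)+\frac2\mu\|\nabla_yf(x,y)\|^2+\min_w\Big\{\langle\nabla_xf(x,y),w-x\rangle+g(w)+L\|w-x\|^2\Big\}. \tag{5}$$

It does not involve the maximizer $y(x)$. One value of $P$ costs one evaluation of $(f,\nabla f)$ and one proximal step. Related envelopes appear in Themelis et al. (2018) and Hu et al. (2024).

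**Corollary 1.** *Suppose Assumptions 1–3 hold, and a closed box is known to contain a global solution of (1). Apply Algorithm 2 to minimize $P$ on this box. Almost surely, the outputs converge doubly exponentially in the number of rounds to a global solution of (1).*

**Remark 1.** *The time $t_0$ in (2) cannot be uniform over all problems, since a narrow piecewise linear well can be hidden from any finite set of queries. Algorithm 2 also has a cost per cycle that is exponential in $m$. Its purpose is to determine the attainable rate.*

**Remark 2.** *The rate does not rely on exact arithmetic. A cycle with parameter $s$ needs $O(\log(1/s))$ digits, and these amounts grow geometrically along a run. Reaching accuracy $\epsilon$ therefore takes $O(\log(1/\epsilon))$ digits of function values in total. If an inner solver needs $O(\log(1/\delta))$ steps to produce a value with error $\delta$, the total number of inner steps is also $O(\log(1/\epsilon))$.*

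### 4.2 Sequential convergence of Algorithm 3

**Theorem 2.** *Let $G:\mathbb R^M\to\mathbb R^M$ be continuous and subanalytic, with a base solver. Algorithm 3 calls the solver only finitely often, and its outputs converge doubly exponentially to a zero of $G$.*

For (1) with convex $g$, put $\beta=1/(2L)$ and use the following system of size $M=l+d$:

$$G(v,y)=\Big(\nabla_xf(w,y)+\frac{v-w}{\beta},\ \nabla_yf(w,y)\Big),\qquad w=\operatorname{Prox}_{\beta g}(v). \tag{6}$$

**Corollary 2.** *Suppose Assumptions 1–3 hold, $g$ is convex, and $\Psi(x)-\gamma\|x\|$ is bounded below for a known $\gamma>0$. Then proximal gradient descent with inner gradient ascent is a base solver for (6). Almost surely, the pairs $(\operatorname{Prox}_{\beta g}(v),y)$ produced by Algorithm 3 converge doubly exponentially in the number of rounds to a stationary point of (1).*

The growth condition holds, for instance, when $\Phi$ is bounded below and the convex function $g$ is level-bounded.

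**Remark 3.** *Each cycle of the final run costs $l+d+O(E^2)$ gradient evaluations, for a fixed $E$ that depends on the problem. Up to this additive constant, it has the evaluation cost of one finite-difference Newton step. It squares the error bound even if the limit is degenerate or belongs to a continuum of stationary points.*

### 4.3 Optimality of the rate

For simple roots of analytic functions, Brent et al. (1973) showed that the best order of convergence is a constant greater than one, determined by the number of derivatives queried. For subanalytic problems, no common order greater than one exists.

**Theorem 3.** *Fix $c>0$ and any deterministic method that queries exact values of $f$ and $\nabla f$. There is a subanalytic, $\frac12$-strongly convex function $\phi:\mathbb R\to\mathbb R$, with $2$-Lipschitz derivative and minimizer $r\in[0,1]$, such that on the problem $f(x,y)=\phi(x)-\frac12y^2$, $g=0$, the outputs satisfy*

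$$\|z^t-(r,0)\|>\exp(-e^{ct})\qquad\text{for all large }t.$$

Thus one method attains (2) with some $c>0$ on every problem, and no deterministic method attains it with the same $c$ on all problems. The instances in Theorem 3 have KL exponent $\frac12$. Larger exponents do not change the order $\log\log(1/\epsilon)$ of the optimal complexity.

## 5 Examples

**A curved valley** For $k\ge2$, let $f(x,y)=2y_1(x_2-x_1^2)+2y_2x_1^k-\|y\|^2$. Then $\Phi(x)=(x_2-x_1^2)^2+x_1^{2k}$, and no exponent below $1-\frac1{2k}$ is valid at the origin. For $G=\nabla\Phi$, the curve $U(s)=(s,s^2)$ is a branch over $\eta(s)=(2ks^{2k-1},0)$, because

$$\det DG(U(s))=4k(2k-1)s^{2k-2}\ne0\qquad(s>0).$$

The degeneracy appears only as a power of $s$ in the conditioning, and a sufficiently high order $E$ absorbs it.

**Learning tasks** The $\ell_1$-regularized AUC objective in Anonymous (n.d.) is semi-algebraic, and their robust logistic loss is subanalytic. The cross-entropy loss of a finite network with ReLU, sigmoid, GELU or softmax layers is continuous and subanalytic in its weights and inputs. Hence Theorem 1 covers adversarial training of such a network on a finite dataset, with weights in a box and $\ell_\infty$-bounded perturbations. We report no numerical experiments.

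## 6 Conclusion

We determined the optimal asymptotic rate of sequential convergence for deterministic methods on subanalytic minimax problems. It is doubly exponential for every KL exponent, and it can be attained with a global solution as the limit. Open directions include explicit bounds on $E$ and $t_0$ for structured models, and the best rate in larger o-minimal structures, where Puiseux expansions are unavailable.

## References

Anonymous. A fast federated method for minimax problems with sequential convergence guarantees. Manuscript under double-blind review, n.d.

H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116, 2009.

P. Bartlett, V. Gabillon, and M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In *ALT*, 2019.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

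J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.*, 17, 2007.

J. Bolte, A. Daniilidis, and A. Lewis. Tame functions are semismooth. *Math. Program.*, 117, 2009.

R. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. *Numer. Math.*, 20, 1973.

V. Charisopoulos and D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. *Math. Oper. Res.*, 49, 2024.

Z. Chen, Y. Zhou, T. Xu, and Y. Liang. Proximal gradient descent-ascent: Variable convergence under KŁ geometry. In *ICLR*, 2021.

S.-N. Chow, J. Mallet-Paret, and J. Yorke. Finding zeroes of maps: Homotopy methods that are constructive with probability one. *Math. Comp.*, 32, 1978.

D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv preprint, 2024.

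L. van den Dries. A generalization of the Tarski-Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.*, 15, 1986.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

J. Hauenstein and C. Wampler. Isosingular sets and deflation. *Found. Comput. Math.*, 13, 2013.

X. Hu, K.-C. Toh, S. Wang, and N. Xiao. A minimization approach for minimax optimization with coupled constraints. arXiv preprint, 2024.

L. Levin. Universal sequential search problems. *Probl. Inf. Transm.*, 9, 1973.

A. Lewis and C. Wylie. A simple Newton method for local nonsmooth optimization. arXiv preprint, 2019.

A. Leykin, J. Verschelde, and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. *Theoret. Comput. Sci.*, 359, 2006.

G. Li and T. K. Pong. Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.*, 18, 2018.

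T. Lin, C. Jin, and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In *ICML*, 2020.

S. Masiha, N. Kiyavash, and P. Thiran. Sharp first-order lower bounds under α-Polyak-Łojasiewicz conditions. arXiv:2606.28278, 2026.

A. Morgan, A. Sommese, and C. Wampler. A power series method for computing singular solutions to nonlinear analytic systems. *Numer. Math.*, 63, 1992.

R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *NeurIPS*, 2011.

J. Stoer, M. Wechs, and S. Mizuno. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. *Math. Oper. Res.*, 23, 1998.

A. Themelis, L. Stella, and P. Patrinos. Forward-backward envelope for the sum of two nonconvex functions: Further properties and nonmonotone linesearch algorithms. *SIAM J. Optim.*, 28, 2018.

P. Yu, G. Li, and T. K. Pong. Kurdyka-Łojasiewicz exponent via inf-projection. *Found. Comput. Math.*, 22, 2022.

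P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. In *COLT*, 2023.

Y. Zhou, Z. Wang, and Y. Liang. Convergence of cubic regularization for nonconvex optimization under KL property. In *NeurIPS*, 2018.

## A Proof of Proposition 2

*Proof.* For (i), we have $s_k=s_0^{2^k}$ and $s_0\le\frac14$. Hence $\sqrt{s_k}\le2^{-2^k}$ and $\sqrt{s_{k+1}}\le\frac12\sqrt{s_k}$. The first acceptance test shows that $u_k$ converges to some $u^*$, with

$$\|u_k-u^*\|\le\sum_{i\ge k}\sqrt{s_i}\le2^{1-2^k}.$$

The second test gives $\|G(u_{k+1})\|\le2\sqrt{s_k}$, allowing for the evaluation error. By continuity, $G(u^*)=0$.

For (ii), we first bound the conditioning along the branch. For small $s>0$, consider the numbers $r\in(0,1]$ with these properties:

- $G$ is $C^2$ on the open ball of radius $r$ about $U(s)$;
- $\|DG\|\le1/r$ and $\|D^2G\|\le1/r$ on that ball;
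- $\|DG(U(s))^{-1}\|\le1/r$.

Since $U(s)$ is regular, these numbers form a nonempty interval with left endpoint $0$. Its supremum is a positive tame function of $s$. By Fact 1(v), there is $K\in\mathbb N$ such that $r=s^K$ has all three properties for small $s$.

Fix $E\ge4K+1$. We show that, for all small $s$, a cycle with $\|u-U(s)\|\le s^E$ is accepted and satisfies

$$\|u^+-U(s^2)\|\le(s^2)^E. \tag{7}$$

Induction then gives (ii). Below, the constants in $O(\cdot)$ may depend on $G,U,\eta,E$, but not on $s$, $u$ or the errors.

*The Jacobian.* Recall that $h=s^E$. Let $A=DG(U(s))$, and let $\mathcal B$ be the closed ball of radius $4h<s^K$ about $U(s)$. On $\mathcal B$ we have $\|DG-A\|\le4hs^{-K}$. Up to an error $2h^{2E+2}$, each column of $J$ is an average of the corresponding column of $DG$ over a segment in $\mathcal B$. Therefore $\|J-A\|=O(hs^{-K})$.

The choice of $E$ gives $hs^{-2K}\le\sqrt{sh}$. For small $s$, it follows that $J$ is invertible, that $\|J^{-1}\|\le2s^{-K}$, and that

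$$\|I-J^{-1}DG(v)\|=O(hs^{-2K})\le\sqrt h\qquad(v\in\mathcal B). \tag{8}$$

*The inner iterations.* The map $U$ is Lipschitz near $0$, so $\|U(\theta_j)-U(s)\|=O(sh)\le h$. Thus $\|u-U(\theta_j)\|\le2h$. Suppose $\|v-U(\theta_j)\|\le2h$. Then the segment from $U(\theta_j)$ to $v$ lies in $\mathcal B$. Using $\eta(\theta_j)=G(U(\theta_j))$ and (8), the updated point $v'$ satisfies

$$\|v'-U(\theta_j)\|\le\sqrt h\,\|v-U(\theta_j)\|+3s^{-K}h^{2E+3}.$$

The right side is again at most $2h$, so this estimate applies to every update. Since $s^{-K}\le h^{-1/4}$, after $4E+3$ updates we have

$$\|v_j-U(\theta_j)\|\le2h^{2E+5/2}+6s^{-K}h^{2E+3}=O(h^{2E+5/2}). \tag{9}$$

*The extrapolation.* For small $s$ we have $|s^2-\theta_i|\le2s$, and $|\theta_j-\theta_i|\ge sh$ for $i\ne j$. Each weight in Step 4 therefore has absolute value at most $(2/h)^{2E}$. By (9), $u^+$ is within $O(h^{5/2})$ of the value at $s^2$ of the polynomial that interpolates $U$ at $\theta_0,\dots,\theta_{2E}$. The interpolation remainder formula, applied to each coordinate, shows that this value is within $O(s^{2E+1})$ of $U(s^2)$. Both errors are $o(h^2)$, which proves (7).

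*Acceptance.* We have $\|u^+-u\|\le h+h^2+\|U(s^2)-U(s)\|=O(s)$. By (7) and the bound on $DG$ near $U(s^2)$,

$$\|G(u^+)\|\le\|\eta(s^2)\|+s^{2E-2K}=O(s^2).$$

Both tests pass for small $s$. □

## B Details for results in Section 4.1

We begin with two lemmas about generic right-hand sides.

**Lemma 1.** *Let $G:\mathbb R^M\to\mathbb R^M$ be continuous and subanalytic, and let $\mathcal K$ be a closed box. Then $\Sigma=\{G(u):u\in\mathcal K\text{ is not regular}\}$ is a tame null set.*

*Proof.* Tameness follows from Fact 1(i). Apply Fact 1(iv) on an open box containing $\mathcal K$. The points near which $G$ is not $C^2$ have a null image. The other nonregular points are critical points of a $C^2$ map between spaces of equal dimension. Their image is null by Sard's theorem. □

We say that a property $\mathcal P$ of $\xi=(\xi_1,\dots,\xi_k)$ holds *eventually* if

$$\exists c_1>0\ \ \forall\xi_1\in(0,c_1)\ \ \cdots\ \ \exists c_k>0\ \ \forall\xi_k\in(0,c_k):\quad\mathcal P(\xi).$$

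Each threshold may depend on the preceding variables. For $k=0$, this just means that $\mathcal P$ is true.

Three facts follow directly from the definition. A property that holds eventually holds at some point. A finite conjunction of such properties holds eventually. Inserting variables on which the property does not depend changes nothing.

**Lemma 2.** *Let $A\subset\mathbb R^k$ be tame.*

*(i) Either $\xi\in A$ eventually, or $\xi\notin A$ eventually.*

*(ii) If $A$ is null, then $\xi\notin A$ eventually.*

*(iii) If $\xi\in A$ eventually, there is $\nu\in\mathbb N^k$ with $(\tau^{\nu_1},\dots,\tau^{\nu_k})\in A$ for all small $\tau>0$.*

*Proof.* Let $A_i$ be the set of $(\xi_1,\dots,\xi_i)$ for which $\xi\in A$ holds eventually in the remaining variables. It is tame by Fact 1(i), and $A_k=A$.

For (i), Fact 1(ii) shows that $A_1$ or its complement contains an interval $(0,c)$. In the first case, $\xi\in A$ eventually. In the second case, induction on $k$, applied to each fiber over $(0,c)$, shows that $\xi\notin A$ eventually.

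For (ii), if $\xi\in A$ eventually, then $A$ has positive measure by Fubini's theorem and induction on $k$. Now apply (i).

For (iii), take $\nu_1=1$. Suppose $(\tau^{\nu_1},\dots,\tau^{\nu_{i-1}})\in A_{i-1}$ for small $\tau$. Let $c(\tau)$ be the supremum of those $c\in(0,1]$ for which $(\tau^{\nu_1},\dots,\tau^{\nu_{i-1}},\xi_i)\in A_i$ for all $\xi_i\in(0,c)$. This is a positive tame function, so it exceeds some power $\tau^{\nu_i}$ for small $\tau$. Continue until $i=k$. □

Next, define the partial optimal values by $V_m=V$ and

$$V_{i-1}(p)=\sigma_i\min_{a\in\mathbb R}\sigma_iV_i(p,a),\qquad p\in\mathbb R^{i-1}.$$

Define $\phi_i$ from $\phi_m=\phi$ in the same way, with $a$ restricted to $[0,1]$. Downward induction gives

$$V_i(p)=\phi_i(\Pi p)+\sum_{j\le i}\sigma_j\operatorname{dist}(p_j,[0,1]).$$

In particular, each $V_i$ is continuous and tame, and the minimizers of $\sigma_iV_i(p,\cdot)$ form a nonempty compact subset of $[0,1]$. For $z\in\mathbb R^m$, put

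$$R_i(z)=\sum_{j>i}\sigma_j\big(V_j(z_1,\dots,z_j)-V_{j-1}(z_1,\dots,z_{j-1})\big).$$

Every summand is nonnegative, so

$$|V(z)-V_i(z_1,\dots,z_i)|\le R_i(z). \tag{10}$$

If $R_0(z)=0$, then each $z_j$ is an optimizer, and so $z\in[0,1]^m$. On this cube, the sums over $j\le l$ and $j>l$ telescope to the two terms of (3). Hence the zeros of $R_0$ are global minimax points.

The next lemma solves the bracket system exactly. The difficulty is that optimizers in later coordinates may jump when an earlier coordinate moves. We overcome it by counting connected components.

**Lemma 3.** *Let $0\le i\le m$, $p\in\mathbb R^i$ and $\epsilon>0$. Eventually in $\xi\in\mathbb R^{M_i}$, there is $u\in[-1,2]^{M_i}$ such that*

$$G_i(p,u)=\xi\qquad\text{and}\qquad R_i(Z_i(p,u))\le\epsilon.$$

*Proof.* The case $i=m$ holds because $R_m=0$. Assume the statement for $i$, and fix $p\in\mathbb R^{i-1}$ and $\epsilon>0$. Following the order in (4), write $\xi=(h,v,\zeta)$, where $\zeta=(\zeta^-,\zeta^+)\in\mathbb R^{M_i}\times\mathbb R^{M_i}$.

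Let $\psi=\sigma_iV_i(p,\cdot)$, and let $r\in[0,1]$ be its largest minimizer. For all sufficiently small $h\in(0,1)$,

$$\psi(a)-\psi(r)\le\epsilon/2\qquad\text{for }a\in[r-h,r]. \tag{11}$$

Fix such an $h$, and put $D(a)=\psi(a+h)-\psi(a)$. This function is continuous, and the choice of $r$ gives

$$D(r-h)\le0<D(r).$$

Let $Y(\zeta)$ be the set of $v\in\mathbb R$ for which some $u\in[-1,2]^{M_{i-1}}$ satisfies

$$G_{i-1}(p,u)=(h,v,\zeta)\qquad\text{and}\qquad R_{i-1}(Z_{i-1}(p,u))\le\epsilon.$$

These sets form a tame family. By Fact 1(ii), each has at most $B$ connected components, where $B$ does not depend on $\zeta$.

*Step 1: every nonempty open interval $I\subset(0,D(r))$ meets $Y(\zeta)$ eventually in $\zeta$.* Choose $a\in[r-h,r]$ such that $D(a)$ is the midpoint of $I$. Let $0<\epsilon'<\min\{\epsilon/2,|I|/4\}$. Apply the induction hypothesis with tolerance $\epsilon'$ at $(p,a)$ and at $(p,a+h)$. Eventually in $\zeta$, it provides solutions $u^-$ and $u^+$ for the right-hand sides $\zeta^-$ and $\zeta^+$.

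Put $u=(a,a+h,u^-,u^+)$, which lies in $[-1,2]^{M_{i-1}}$. Then $G_{i-1}(p,u)=(h,v,\zeta)$ for some $v$. By (10), $|v-D(a)|\le2\epsilon'$, so $v\in I$. By (11),

$$R_{i-1}(Z_{i-1}(p,u))=\psi(a)-\psi(r)+R_i\big(Z_i((p,a),u^-)\big)\le\epsilon.$$

Thus $v\in I\cap Y(\zeta)$.

*Step 2: only finitely many values are missed.* Call $v\in(0,D(r))$ *exceptional* if $v\notin Y(\zeta)$ eventually in $\zeta$. Suppose there were $B$ distinct exceptional values. They cut $(0,D(r))$ into $B+1$ open intervals. By Step 1, eventually $Y(\zeta)$ would meet all these intervals while missing the $B$ values. It would then have at least $B+1$ components, a contradiction.

Consequently, no sufficiently small $v>0$ is exceptional. By Lemma 2(i), each such $v$ belongs to $Y(\zeta)$ eventually in $\zeta$. This holds for every sufficiently small $h$, which is the statement for $i-1$. □

*Proof of Proposition 3.* Let $\Sigma$ be the set in Lemma 1 for $\mathcal K=[-1,2]^M$. Consider the following tame property of $(\epsilon,\xi)$:

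$$\xi\notin\Sigma,\quad\text{and some }u\in\mathcal K\text{ satisfies }G(u)=\xi\text{ and }R_0(Z(u))\le\epsilon.$$

By Lemma 3 with $i=0$ and Lemma 2(ii), it holds eventually. Lemma 2(iii) and Fact 1(iii) give positive integers $\nu_0,\dots,\nu_M$ and a tame curve $u(\tau)\in\mathcal K$ such that, for small $\tau>0$,

$$G(u(\tau))=(\tau^{\nu_1},\dots,\tau^{\nu_M})\notin\Sigma,\qquad R_0(Z(u(\tau)))\le\tau^{\nu_0}.$$

In particular, $u(\tau)$ is regular. By Fact 1(v), with a common $q$ for all coordinates, $U(s)=u(s^q)$ extends analytically to $0$. It is a branch over $(s^{q\nu_1},\dots,s^{q\nu_M})$. By continuity, $R_0(Z(U(0)))=0$. □

*Proof of Theorem 1.* The function $\phi$ is Hölder continuous with some exponent $\vartheta\in(0,1]$. Hence there is $C_0$ such that

$$|\operatorname{gap}_i(z)-\operatorname{gap}(z')|\le C_0\,i^{-\vartheta}\qquad\text{whenever }\|z-z'\|\le1/i. \tag{12}$$

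Consider any endless run, and let $z^*=\Pi Z(u^*)$. Proposition 2(i) gives $\|z_k-z^*\|\le2^{1-2^k}$. For $k=2^i$ this is at most $1/i$, so (12) applies to $z_k$ and $z^*$.

Take $\nu$ and $U$ from Proposition 3. Choose $E\ge\max\{C_0,1/\vartheta\}$ large enough for Proposition 2(ii). Then choose a sufficiently small $s_0$ from the list, and a dyadic $u_0$ within $s_0^E$ of $U(s_0)$. The corresponding run is endless and has $\operatorname{gap}(z^*)=0$. By (12), it passes every test in Step 3. Algorithm 2 therefore never moves beyond this tuple.

It follows that, after finitely many evaluations, the algorithm enters a run that it never leaves. This run may come from an earlier tuple. Let $E$ and $z^*$ now denote its order and its limit. Since it passes every test, (12) gives

$$\operatorname{gap}(z^*)\le E\,i^{-1/E}+C_0\,i^{-\vartheta}\qquad\text{for all }i.$$

Thus $z^*$ is a global minimax point.

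Each cycle of this run uses at most $2^m(M+8E^2+10E+5)$ values of $\phi$. The $i$th test uses at most $3(i+1)^m$ values, so all tests up to cycle $k$ use $O((1+\log k)^{m+1})$. Hence, for some $C$, at least $t/C-C$ cycles of the final run are complete after $t$ evaluations. Proposition 2(i) gives (2) for every $c<(\log2)/C$.

Finally, under Assumption 3, the numbers of rounds spent on successive evaluations are independent and identically distributed, with mean at most $\sum_i1/p_i$. By the strong law of large numbers, almost surely at least $t/(2\sum_i1/p_i)$ evaluations are complete after $t$ rounds, for all large $t$. This only changes $c$ and $t_0$. □

*Proof of Corollary 1.* Put $\hat g(v)=\min_w\{g(w)+L\|w-v\|^2\}$. The minimum is attained by Assumption 1(iii). The function $\hat g$ is continuous because $\hat g-L\|\cdot\|^2$ is finite and concave. For $v$ in a box, both $w$ and $g(w)$ stay bounded at the minimizers, so $\hat g$ is subanalytic by Fact 1(i). The last term of (5) equals

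$$\hat g\Big(x-\frac{\nabla_xf(x,y)}{2L}\Big)-\frac{\|\nabla_xf(x,y)\|^2}{4L}.$$

Since $\nabla f$ is also continuous and subanalytic, so is $P$.

For any $w$, strong concavity and smoothness give

$$\begin{aligned}\Phi(w)&\le f(w,y)+\frac1{2\mu}\|\nabla_yf(w,y)\|^2\\&\le f(x,y)+\langle\nabla_xf(x,y),w-x\rangle+\Big(\frac{L_f}2+\kappa L_f\Big)\|w-x\|^2+\frac1\mu\|\nabla_yf(x,y)\|^2.\end{aligned}$$

Taking $w$ to be a minimizer in (5), we obtain

$$P(x,y)\ge\Psi(w)+\frac{L_f}2\|w-x\|^2+\frac1\mu\|\nabla_yf(x,y)\|^2. \tag{13}$$

The choice $w=x$ in (5) gives $P(x,y(x))\le\Psi(x)$. Since the box contains a global solution, the minimum of $P$ on it equals $\min\Psi$. At any minimizer, (13) forces $w=x$, $y=y(x)$ and $\Psi(x)=\min\Psi$. Now apply Theorem 1 with all $l+d$ variables minimized. □

## C Details for results in Section 4.2

*Proof of Theorem 2.* Let $\mathcal K$ be a closed box containing all outputs of the base solver, and take $\Sigma$ from Lemma 1. The set

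$$\{a\in\mathbb R^M:\ \tau a\in\Sigma\text{ for all small }\tau>0\}$$

is tame. It is null because it lies in $\bigcup_{j\in\mathbb N}j\Sigma$. By Fact 1(iv), its complement in the ball of radius $\varrho$ has nonempty interior, and so contains a rational vector $a$. By Fact 1(ii), $\tau a\notin\Sigma$ for all small $\tau>0$.

Let $S(\tau)=\{u\in\mathcal K:G(u)=\tau a\}$. For small $\tau$ this set is nonempty, by compactness and the existence of the base solver. All its points are regular, hence isolated, so it is finite. By Fact 1(iii) and (v), there are $q\in\mathbb N$ and branches $U_1,\dots,U_N$ over $\eta(s)=s^qa$ such that

$$S(s^q)=\{U_1(s),\dots,U_N(s)\}\qquad\text{for small }s>0.$$

Choose $E$ large enough that Proposition 2(ii) applies to all of them. Define

$$\delta(s)=\min\Big\{1,\ \inf\big\{\|G(u)-s^qa\|:\ u\in\mathcal K,\ \operatorname{dist}(u,S(s^q))\ge s^E\big\}\Big\}.$$

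This function is tame, and it is positive by compactness. Thus $\delta(s)>s^{K'}$ for some $K'$ and all small $s$.

Take a sufficiently large $j\ge K'$ with $(a_j,q_j,E_j)=(a,q,E)$. At this index, the solver returns $u_0$ with residual at most $s_0^{\,j}<\delta(s_0)$. So $u_0$ is within $s_0^E$ of some $U_i(s_0)$, and the run is endless. Algorithm 3 therefore enters an endless run at or before index $j$. The cycles of that run have a fixed cost, and Proposition 2(i) completes the proof. □

*Proof of Corollary 2.* The map $\operatorname{Prox}_{\beta g}$ is nonexpansive. It is subanalytic by the argument used for $\hat g$ above. Hence (6) is continuous and subanalytic. Since $(v-w)/\beta\in\partial g(w)$, each zero of $G$ yields a stationary pair $(w,y)$. It remains to verify the base solver.

Put $\varrho=\gamma/(2+2\kappa)$. For $\|\xi\|\le\varrho$, let $f^\xi(z)=f(z)-\langle\xi,z\rangle$, and define $\Phi^\xi$ and $\Psi^\xi$ accordingly. The function $f^\xi$ satisfies Assumption 1 with the same constants. Evaluating it at $(x,y(x))$ gives

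$$\Psi^\xi(x)\ge\Psi(x)-\varrho\big((1+\kappa)\|x\|+\|y(0)\|\big)\ge\frac\gamma2\|x\|-C, \tag{14}$$

with $C$ independent of $\xi$. Fix $x^0\in\operatorname{dom}g$. By strong concavity, $\Psi^\xi(x^0)$ is bounded above uniformly in $\xi$.

At step $k\ge0$, run gradient ascent with stepsize $1/L_f$ until $\|\nabla_yf^\xi(x^k,y^k)\|\le2^{-k}$. Then set

$$v^k=x^k-\beta\nabla_xf^\xi(x^k,y^k),\qquad x^{k+1}=\operatorname{Prox}_{\beta g}(v^k).$$

The direction used differs from $\nabla\Phi^\xi(x^k)$ by at most $\kappa2^{-k}$. Write $\Delta_k=\|x^{k+1}-x^k\|$. Comparing $x^{k+1}$ with $x^k$ in the proximal subproblem and using Proposition 1, we get

$$\Psi^\xi(x^{k+1})-\Psi^\xi(x^k)\le-\frac L2\Delta_k^2+\kappa2^{-k}\Delta_k\le-\frac L4\Delta_k^2+\frac{\kappa^24^{-k}}L.$$

Together with (14), this shows that $\Delta_k\to0$ and that $x^k$ is bounded uniformly in $k$ and $\xi$. The same holds for $y^k$, because $\|y^k-y(x^k)\|\le(1+\varrho)/\mu$, and therefore also for $v^k$. Substitution in (6) gives

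$$\|G(v^k,y^k)-\xi\|\le(L_f+2L)\Delta_k+2^{-k}\longrightarrow0.$$

Stopping when the right side is at most $\delta$ defines a base solver. Theorem 2 now applies, and evaluations are converted to rounds as in the proof of Theorem 1. □

## D Details for results in Section 4.3

*Proof of Theorem 3.* Let the method also query each of its outputs, so that $z^t$ is query number $2t$. Denote the first coordinates of all queries by $x_1,x_2,\dots$. We construct the convex conjugate of $\phi$ while answering these queries.

*Parameters.* Choose $\rho>1$ with $\rho^2<e^c$, and then an odd integer $q$ with

$$q\Big(1-\frac1\rho\Big)-\frac2{\rho-1}\ge1. \tag{15}$$

Put $\lambda_t=\exp(-A\rho^t)$ for $t\ge0$. Take $A$ so large that $\lambda_{t+1}\le\lambda_t/5$ for all $t$ and

$$\sum_{t\ge1}8(2t+4)^2\,2^{4t+2+q}\lambda_t\le\frac12. \tag{16}$$

*Perturbations.* Suppose real numbers $s_1,\dots,s_{t-1}$ with $|s_i|\ge\lambda_i$ are given. Define

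$$\omega_t(s)=(1-s^2)^2\prod_{i<t}(1-s/s_i)^2.$$

Let $T_t$ be the Taylor polynomial of $1/\omega_t$ at $0$ of degree $q$, and put $Q_t=\omega_tT_t$. Then $Q_t(s)=1+O(s^{q+1})$ and $\deg Q_t\le2t+2+q$.

Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients of a polynomial. We have $\|\omega_t\|_1\le4^t\prod_{i<t}\lambda_i^{-2}$. The coefficients of $1/\omega_t$ are bounded in absolute value by those of $(1-s/\lambda_{t-1})^{-(2t+2)}$, so

$$\|T_t\|_1\le\binom{2t+2+q}{q}\lambda_{t-1}^{-q}\le2^{2t+2+q}\lambda_{t-1}^{-q}.$$

Using $\sum_{i<t}\rho^i\le\rho^t/(\rho-1)$ and (15), we obtain

$$\lambda_t^q\,\|Q_t\|_1\le2^{4t+2+q}\lambda_t. \tag{17}$$

Define $\pi_t(v)=v\,Q_t(v^{1/q})$ for $|v|\le1$, and $\pi_t(v)=0$ otherwise. The double zeros of $Q_t$ at $\pm1$ make $\pi_t$ a $C^1$ function. Moreover,

$$\pi_t'(0)=1,\qquad\pi_t(s_i^q)=\pi_t'(s_i^q)=0\quad(i<t). \tag{18}$$

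On $[-1,1]$, $\pi_t$ is $v$ plus a combination of the powers $v^{1+k/q}$ with $q<k\le2t+2+q$. Differentiating twice shows that $\pi_t'$ is Lipschitz with modulus $(2t+4)^2\|Q_t\|_1$.

*The answers.* Start with $\psi_0(v)=v^2/2$ and $r_0=0$. When $x_t$ is queried, choose $b_t\in\{0,8\lambda_t^q\}$ such that $r_t=r_{t-1}+b_t$ satisfies

$$|x_t-r_t|\ge4\lambda_t^q. \tag{19}$$

Set $\psi_t=\psi_{t-1}+b_t\pi_t$, so that $\psi_t'(0)=r_t$. By (16) and (17), all difference quotients of $\psi_t'$ lie in $[\frac12,\frac32]$. Let $v_t$ be the unique solution of $\psi_t'(v_t)=x_t$. For the value and derivative of $\phi$ at $x_t$, answer

$$x_tv_t-\psi_t(v_t)\qquad\text{and}\qquad v_t.$$

By (19), $|v_t|\ge\lambda_t^q$. Hence $s_t=v_t^{1/q}$ satisfies $|s_t|\ge\lambda_t$, and the construction continues.

*The limit.* Put $\psi=\psi_0+\sum_tb_t\pi_t$. The degrees of the $Q_t$ grow linearly, so (17) shows that $\sum_tb_tQ_t$ converges uniformly on every complex disc. Its sum is entire, and therefore $\psi$ is tame. Also $\psi$ is $C^1$, and the difference quotients of $\psi'$ lie in $[\frac12,\frac32]$.

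Let $\phi(x)=\max_v\{xv-\psi(v)\}$. This function is tame, and $\phi'$ is the inverse of $\psi'$. Thus $\phi$ is $\frac12$-strongly convex with $2$-Lipschitz derivative. Its minimizer is $r=\psi'(0)=\sum_tb_t\in[0,1]$. By (18), $\psi$ and $\psi_t$ have the same value and derivative at $v_t$. All answers were therefore correct for $\phi$.

Finally, $|r-r_t|\le8\sum_{i>t}\lambda_i^q\le2\lambda_t^q$. With (19), this gives $|x_t-r|\ge2\lambda_t^q$. Consequently,

$$\|z^t-(r,0)\|\ge\exp(-qA\rho^{2t})>\exp(-e^{ct})$$

for all large $t$, because $\rho^2<e^c$. □
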